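\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,geometry,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Asymptotic efficiency for Cram\'er-von Mises and bounded-output Sobol' indices under a moment condition on the running time of the code}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The efficiency bounds for estimating sensitivity indices from a single input-output sample are known, but the estimators that reach them rely on some regularity of the conditional distribution of the output. We replace regularity by a condition on the running time of the code. The output is produced by an unknown program in real arithmetic, with finitely many real inputs and a random number generator. Its running time $\tau$ satisfies $\E[\Lambda(\tau)]\leq B$ for an increasing, doubling function $\Lambda$. For the Sobol' index, the output lies in $[0,1]$. We construct an estimator, not depending on the program, on $\Lambda$ or on $B$, that is asymptotically efficient in any dimension and for any input distribution as soon as $\int_{\log n}^n dt/\Lambda(t)\to0$. This condition is also necessary for uniform efficiency. Thus a moment of order $1+\eps$ of the running time is enough, whereas a finite mean does not even guarantee the rate $\sqrt n$. For each $\Lambda$, we determine the best order of the remainder in the efficient expansion that holds for all programs. The estimator is not computationally practical and, if one-way functions exist, no polynomial-time estimator has the same guarantee.
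\end{abstract}

\section{Introduction}\label{sec:intro}

Global sensitivity analysis measures the influence of an input $X\in\R^d$ on the output $Y$ of a computer code whose other inputs are independent of $X$. Two standard measures are the Sobol' index \cite{Sobol} and the Cram\'er-von Mises index \cite{DSS,GKL}. For a real continuous output, the latter is the limit of Chatterjee's rank correlation \cite{Chatterjee}. Klein, Lagnoux, Nguyen and Rochet \cite{KLNR} computed the efficiency bounds of these indices under two designs. Under the Pick-Freeze design, where the code is run twice at each value of $X$, empirical estimators reach the bound with no regularity assumption (see also \cite{Janon}). In the Given-Data setting, where one only has an i.i.d.\ sample of $(X,Y)$, they observe that the known efficient estimators usually need a small dimension or a very smooth regression function. They single out high-dimensional inputs as an open problem, and they leave open whether efficiency survives the integration that defines the Cram\'er-von Mises index.

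\medskip

Some assumption is to be expected, since the information bound of a quadratic functional need not be attainable \cite{RB}. For the Sobol' index, efficient estimators go back to \cite{DS}. They are available under regularity conditions for $d=1$ \cite{DG,KR}, and in any dimension under a H\"older regularity that grows with $d$ \cite{DGKLP}. For the Cram\'er-von Mises index, an efficient rank estimator for $d=1$ is given in \cite{BRACE} and a $\sqrt n$-consistent estimator for general $d$ in \cite{ACH}, again under regularity conditions. Dette and Han \cite{DH} prove that cross-fitted estimators of both indices are efficient in any dimension, provided that a preliminary estimator converges fast enough. For the Sobol' index they require the rate $o_\P(n^{-1/4})$. Such a rate is known, for instance, for regression functions of bounded sectional variation \cite{vdL}. Conditions of this kind are hard to check on a simulator, and thresholds or stopping criteria can destroy them.

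\medskip

We use a different feature of the problem: the code is a program, and it stops. Let $\tau$ be the number of arithmetic operations, tests and other elementary steps in one run. Assume that the program has finitely many real inputs and that $\E[\Lambda(\tau)]\leq B$, where $\Lambda$ is increasing and doubling. For the Sobol' index, assume also that $Y\in[0,1]$. The program and the input distributions are unknown. We show that efficient estimation is possible for every program, uniformly under this constraint, if and only if
\begin{equation}\label{eq:J}
J_n:=\int_{\log n}^{n}\frac{dt}{\Lambda(t)}\longrightarrow0 .
\end{equation}
The condition holds for $\Lambda(t)=t\log^{1+\eps}(et)$ and fails for $\Lambda(t)=t\log(et)$. In the second case, every estimator fails to be $\sqrt n$-consistent at some fixed distribution. More precisely, we find the best order $r_n$ of the remainder in the efficient expansion that can be guaranteed for all programs. For $\Lambda(t)=t^\alpha$,
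\begin{equation}\label{eq:power}
r_n\asymp\begin{cases} n^{-\alpha/(1+\alpha)}&\text{if } 0<\alpha<1,\\ n^{-1/2}(\log n)^{1/2}&\text{if } \alpha=1,\\ n^{-1/2}(\log n)^{-(\alpha-1)/2}&\text{if } \alpha>1.\end{cases}
\end{equation}
One estimator attains all these rates, in every dimension, and one program with uniform input $X$ gives all the lower bounds. Since $n$ runs cost $n\E[\tau]$ operations on average, \eqref{eq:J} asks little more than that the code can be simulated at a finite mean cost.

\medskip

The upper bound rests on two facts. By independence, the conditional distribution of $Y$ is a mixture over the unobserved inputs. By an argument of Goldberg and Jerrum \cite{GJ}, the components of this mixture have entropy of order $t$ when the program is stopped at time $t$. For a bounded running time, these facts lead to a rate faster than $n^{-1/4}$ by the convex hull mechanism that also underlies \cite{vdL}. For an unbounded running time the components may have infinite VC dimension, and we fit a mixture in which each component pays for the time it uses on the sample. The analysis borrows offset Rademacher complexities from \cite{LRS} and a projection argument for convex hulls from \cite{BKP}. Selecting among short programs is in the spirit of \cite{BC}, and the final correction is that of \cite{DS,DH}. The lower bound applies the second moment method for sparse alternatives (see, e.g., \cite{CCT}) on many time scales at once.

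\medskip

Section \ref{sec:setting} defines the indices and the model, and Section \ref{sec:background} gathers preliminary results. The estimator is studied in Section \ref{sec:upper} and the lower bounds are proved in Section \ref{sec:lower}. Section \ref{sec:discussion} compares the two designs and discusses the computational cost.

\section{Sensitivity indices and computer codes}\label{sec:setting}

\paragraph{Indices}
We use the universal form of the indices \cite{FKL,KLNR}. Let $Y\in\R^k$. Let $T_z:\R^k\to[0,1]$ be test functions indexed by a point $z$ of a Euclidean space, and let $Q$ be a probability measure on that space. Set $m(x,z)=\E[T_z(Y)\,|\,X=x]$, $\mu_z=\E[T_z(Y)]$ and
\[
\psi=\int\E[m(X,z)^2]\,dQ(z),\qquad \phi_1=\int\E[T_z(Y)^2]\,dQ(z),\qquad \phi_2=\int\mu_z^2\,dQ(z).
\]
When $\phi_1>\phi_2$, the index is $SI=(\psi-\phi_2)/(\phi_1-\phi_2)$. The Sobol' index of an output in $[0,1]$ corresponds to $T_z(y)=y$ on $[0,1]$, and the Cram\'er-von Mises indices to $T_z(y)=\ind_{\{y\leq z\}}$. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)\sim P$, in one of three cases:
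\begin{itemize}
\item[(a)] $Q$ is known;
\item[(b)] $Q$ is unknown and we observe an independent sample $Z_1,\dots,Z_n$ from $Q$;
\item[(c)] $Q$ is the distribution of $Y$, and we set $Z_i=Y_i$.
\end{itemize}
The original Cram\'er-von Mises index falls under (c).

\paragraph{Programs}
We work in the real number model of computation \cite{BSS}. A \emph{program} $G$ is a finite list of instructions acting on an unbounded array of real registers, which initially hold an input $(x,w)\in\R^d\times\R^q$ and the constants $0$ and $1$. Each of the following steps takes one unit of time: an operation $+,-,\times,\div$; a copy; the update of an integer pointer; a two-way branching on the sign of a register; reading the next term of a sequence $U$ of independent uniform variables on $[0,1]$; halting with an output in $\R^k$. Real numbers act on pointers only through branchings, and a division by zero counts as never halting.

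Loops are unrestricted. Real constants are treated as coordinates of $w$, and elementary functions and roundings are represented by the routines that compute them. A program thus has a finite binary description, whose length we denote by $|G|$. We write $G(x,w,U)$ for its output and $\tau(x,w,U)\in\{1,2,\dots,\infty\}$ for its running time.

Throughout, we assume that $T_z(y)$ is the probability that a known program, with its own random numbers, accepts $(z,y)$, and that this \emph{test} always halts within $t_*$ steps. This covers the indices above: compare $y$ with a uniform variable, or compare $y$ with $z$ coordinatewise.

\paragraph{The model}
Let $\Lambda:[1,\infty)\to[1,\infty)$ be continuous, nondecreasing and unbounded, with $\sup_t\Lambda(2t)/\Lambda(t)<\infty$. We denote by $\cP(G,\Lambda,B)$ the set of distributions of $(X,Y)$ such that
\[
Y=G(X,W,U),\qquad X,\ W,\ U\ \text{are independent},\qquad \E\big[\Lambda(\tau(X,W,U))\big]\leq B .
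\]
The distributions of $X$ and $W$ are otherwise arbitrary. The variables $W$, $U$ and $\tau$ are not observed.

\begin{rem}
The model implies no smoothness. Let $X$ be uniform on $(0,1)$ and let $Y$ be the binary digit of $X$ of rank $\lceil X^{-1/2}\rceil$. The running time is $O(X^{-1/2})$ and has moments of all orders $\alpha<2$. A shift by $2^{-t}$ flips the regression function on a set of measure at least of order $t^{-3}$, so this function lies in no Sobolev space of positive order.
\end{rem}

\paragraph{The rate}
For $n\geq3$, define $L_n>\log n$ and $r_n$ by
\begin{equation}\label{eq:rate}
r_n=\frac1{\Lambda(L_n)},\qquad n\,r_n^2=\int_{\log n}^{L_n}\frac{dt}{\Lambda(t)} .
\end{equation}
There is a unique solution, because $L\mapsto\Lambda(L)^2\int_{\log n}^Ldt/\Lambda(t)$ increases continuously from $0$ to $\infty$. For $\Lambda(t)=t^\alpha$ one obtains \eqref{eq:power}. Let $\cD_n(a)$ be the set of powers of two in $[a\log n,L_n]$. Below, the constants $c,C>0$ and the meaning of ``$n$ large'' depend only on $q$, $t_*$, $\Lambda$ and $B$.

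\begin{lem}\label{lem:rate}
For $n$ large, $n^c\leq L_n\leq n$ and $r_n\geq n^{-1/2}(\log n)^{-C}$. For each fixed $a>0$,
\begin{equation}\label{eq:dyadic}
\sum_{t\in\cD_n(a)}\frac t{\Lambda(t)}\asymp n\,r_n^2 .
\end{equation}
Moreover, $nr_n^2$ tends to zero (resp.\ is bounded) if and only if $J_n$ tends to zero (resp.\ is bounded).
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:rate}]
The doubling property gives $\Lambda(t)\leq Ct^\gamma$ for some integer $\gamma$. The bounds on $L_n$ then follow from $\Lambda(L_n)(L_n-\log n)\leq n\leq\Lambda(L_n)^2L_n$, and the bound on $r_n$ from $nr_n^2\geq\log n/\Lambda(2\log n)$. The integrals of $1/\Lambda$ over $[t/2,t]$ and $[t,2t]$ are both comparable to $t/\Lambda(t)$. Hence consecutive terms in \eqref{eq:dyadic} are comparable, and adding or removing a bounded number of terms at either end changes the sum by a bounded factor. This proves \eqref{eq:dyadic}. Finally, let $n'=n^{\lceil1/c\rceil}$. For $n$ large, $\log n'\leq L_n\leq n\leq L_{n'}$, so that $nr_n^2\leq J_n\leq nr_n^2+n'r_{n'}^2$.
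\end{proof}

\section{Background on efficiency and entropy}\label{sec:background}

Let $\iota=0$ in case (a) and $\iota=1$ in cases (b) and (c), and set $\Gamma(x,y,z)=(2T_z(y)-m(x,z))m(x,z)$. By \cite[Sections 3 and 5]{KLNR}, the efficient influence functions in the nonparametric model are
\begin{align*}
\widetilde\psi(x,y,z)&=\int\Gamma(x,y,v)\,dQ(v)-\psi+\iota\,\big(\E[m(X,z)^2]-\psi\big),\\
\widetilde\phi_1(x,y,z)&=\int T_v(y)^2\,dQ(v)-\phi_1+\iota\,\big(\E[T_z(Y)^2]-\phi_1\big),\\
\widetilde\phi_2(x,y,z)&=2\int \mu_vT_v(y)\,dQ(v)-2\phi_2+\iota\,\big(\mu_z^2-\phi_2\big),
\end{align*}
and $\widetilde{SI}=\big(\widetilde\psi-SI\,\widetilde\phi_1-(1-SI)\widetilde\phi_2\big)/(\phi_1-\phi_2)$. Define
\[
\psi_n^*=\psi_n^*(P)=\psi+\frac1n\sum_{i=1}^n\widetilde\psi(X_i,Y_i,Z_i).
\]
An estimator $\widehat\psi_n$ is regular and asymptotically efficient at $P$ if and only if $\widehat\psi_n-\psi_n^*=o_\P(n^{-1/2})$, and similarly for $SI$ \cite[Lemma 25.23]{vdV}. The first lemma shows that our assumption does not lower the efficiency bound when the program is unknown.

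\begin{lem}\label{lem:tangent}
At each of its points $P$, the model $\bigcup_{G,B}\cP(G,\Lambda,B)$ has a tangent set that is dense in $\{g\in L^2(P):Pg=0\}$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:tangent}]
Let $g(x,y)$ be a finite linear combination of indicators of boxes. Such functions are dense in $L^2(P)$. Let $\bar g(x)=\E[g(X,Y)\,|\,X=x]$. For small $\theta$, consider the program that runs $G$ twice at $x$, with independent copies of $(W,U)$, and obtains $Y$ and $Y'$. It returns $Y$ with probability $\frac12+\frac\theta2(g(x,Y)-g(x,Y'))$, and $Y'$ otherwise. Its output has density $1+\theta(g(x,\cdot)-\bar g(x))$ with respect to the conditional distribution of $Y$. Its running time is at most a constant times the sum of the two running times. Now multiply the distribution of $X$ by the bounded density $1+\theta(\bar g-Pg)$. By the doubling property, the $\Lambda$-moment of the running time is still finite. The resulting submodel has score $g-Pg$ at $\theta=0$.
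\end{proof}

For a program $G$, an integer $t\geq1$ and $w\in\R^q$, set
\[
a_w^t(x,z)=\E\big[T_z(G(x,w,U))\ind_{\{\tau(x,w,U)\leq t\}}\big],\qquad e_w^t(x)=\P\big(t<\tau(x,w,U)\leq2t\big).
\]
The next lemma follows the counting argument of \cite{GJ}. It will matter that $t$ and $\log(1/\delta)$ are added, and not multiplied as they would be in a bound through the VC dimension.

\begin{lem}\label{lem:entropy}
For every probability measure $\nu$ on the pairs $(x,z)$ and every $\delta\in(0,1)$, each of the classes $\{a_w^t:w\in\R^q\}$ and $\{e_w^t:w\in\R^q\}$ has a $\delta$-net in $L^2(\nu)$ of cardinality at most $\exp\big(C(t+\log(1/\delta))\big)$, where $C$ depends only on $q$ and $t_*$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:entropy}]
Let $u$ collect the random numbers of $G$ and of the test, and let $\bar\nu$ be the product of $\nu$ with their distribution. Let $A_w$ be the set of $(x,z,u)$ such that $G$ halts within $t$ steps and the test accepts its output. By Jensen's inequality, $\|a_w^t-a_{w'}^t\|_{L^2(\nu)}^2\leq\bar\nu(A_w\triangle A_{w'})$.

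Fix $(x,z,u)$ and let $t'=t+t_*$. As $w$ varies, the computation follows a binary tree of depth at most $t'$. At each node, each register is a ratio of polynomials in $w$ of degree at most $2^{t'}$, since one operation at most doubles the degree. So the signs of at most $2^{t'+2}$ such polynomials determine whether $(x,z,u)\in A_w$. By Warren's theorem \cite{Warren,GJ}, $s$ polynomials of degree at most $D$ in $q$ variables take at most $(8eDs)^q$ sign vectors in $\{-1,0,1\}^s$. Therefore the sets $A_w$ have at most $(32e\,4^{t'}K)^q$ traces on any $K$ points.

Suppose that $M\geq2$ of the functions $a_w^t$ are at mutual distances larger than $\delta$. Draw $K=\lceil2\delta^{-2}\log M\rceil$ independent points from $\bar\nu$. The probability that two of the corresponding sets have the same trace is at most $\binom M2e^{-\delta^2K}<1$. Hence $M\leq(32e\,4^{t'}K)^q$, which gives $\log M\leq C(t+\log(1/\delta))$. A maximal separated family is a net. For $e_w^t$, apply the result at times $t$ and $2t$ with the test that always accepts.
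\end{proof}

On $\R^N$ we use the scalar product $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$ and its norm $\|\cdot\|_N$. Let $\eps\in\{-1,1\}^N$ be a vector of independent fair signs. We shall use the following form of the contraction principle \cite{MZ}. If $(h_\theta)$ is a family of vectors in $[-1,1]^N$, $p$ is a bounded function of $\theta$, and $\varphi$ is $K$-Lipschitz on $[-1,1]$ and applied coordinatewise, then
\begin{equation}\label{eq:contraction}
\E\sup_\theta\big[\langle\eps,\varphi(h_\theta)\rangle-p(\theta)\big]\leq\E\sup_\theta\big[K\langle\eps,h_\theta\rangle-p(\theta)\big].
\end{equation}
The last lemma is a variant of the finite class bound of \cite{LRS}.

\begin{lem}\label{lem:offset}
Let $N\leq n$ and let $V\subset\R^N$ have a $(1/n)$-net of cardinality at most $e^H$, with $H\geq1$. For every orthogonal projection $R$ and every $b\in(0,1]$,
\[
\E\sup_{v\in V}\big[\langle\eps,Rv\rangle-b\|v\|_N^2\big]\leq\frac{3H}{bN}.
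\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:offset}]
If $\|v-v'\|_N\leq1/n$, the bracket is at most $\xi_{v'}+2/n$, where $\xi_{v'}=\langle\eps,Rv'\rangle-\frac b2\|v'\|_N^2$. Since $\cosh u\leq e^{u^2/2}$ and $\|Rv'\|_N\leq\|v'\|_N$, we have $\E[e^{bN\xi_{v'}}]\leq1$. By Jensen's inequality, the expected maximum of $\xi_{v'}$ over the net is at most $H/(bN)$.
\end{proof}

\section{An efficient estimator in the Given-Data setting}\label{sec:upper}

We assume that $n=4N$. Discarding at most three observations changes $\psi_n^*$ by $O(1/n)$, which will be negligible.

\subsection{Estimation of the conditional expectation}\label{ssec:regression}

In this subsection, $Q$ is any known probability measure and $P_N$ is the empirical measure of $N$ independent observations from $P$. For a function $f(x,z)$ with values in $[0,1]$, set
\[
\ell_f(x,y)=\int\big(T_z(y)-f(x,z)\big)^2dQ(z),\qquad h_f=\ell_f-\ell_m .
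\]
Since $h_f=\int(m-f)(2T_z-f-m)\,dQ$, we have
\begin{equation}\label{eq:bernstein}
|h_f|\leq1,\qquad Ph_f=\|f-m\|^2_{L^2(P_X\otimes Q)},\qquad Ph_f^2\leq4Ph_f .
\end{equation}

A \emph{tariff} $\beta$ consists of a power of two $L\leq n$ and of a number $\beta_t\in\{0,\frac1n,\frac2n,\dots,1\}$ for each power of two $t\leq L$. Given a program $G$, a tariff $\beta$ and a probability measure $\Pi$ on $\R^q$, define
\[
f_\Pi=\int a_w^{2L}\,d\Pi(w),\qquad p_w=\sum_{t}\beta_te_w^t,\qquad p_\Pi=\int p_w\,d\Pi(w).
\]
Thus a run is cut off at time $2L$, and it pays $\beta_t$ if its length is in $(t,2t]$. Note that $0\leq p_\Pi\leq1$. Let $\widehat\Pi$ minimize $P_N(\ell_{f_\Pi}+p_\Pi)$, up to $1/n$, over finitely supported $\Pi$, and set $\widehat f_{G,\beta}=f_{\widehat\Pi}$.

The infimum is the same over all $\Pi$. Indeed, replacing $\Pi$ by the empirical measure of $K$ draws from it increases the expected criterion by at most $1/K$. All the families considered are Borel in a parameter ranging over a standard Borel space. So the suprema below are universally measurable, and $\widehat\Pi$ can be chosen universally measurable.

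\begin{prop}\label{prop:regression}
For $n$ large, there is a tariff $\beta$ such that, for all $P\in\cP(G,\Lambda,B)$ and all $Q$,
\[
\E\,\|\widehat f_{G,\beta}-m\|^2_{L^2(P_X\otimes Q)}\leq Cr_n .
\]
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:regression}]
We identify a function with the vector of its values on the sample. Set
\[
\ell^t_{ww'}(x,y)=\int\big(T_z(y)-a_w^t(x,z)\big)\big(T_z(y)-a_{w'}^t(x,z)\big)dQ(z),\qquad v^t_{ww'}=\ell^{2t}_{ww'}-\ell^t_{ww'} .
\]
Both factors in the integral lie in $[-1,1]$, and $0\leq a_w^{2t}-a_w^t\leq e_w^t$. Hence
\begin{equation}\label{eq:increment}
|v^t_{ww'}|\leq e_w^t+e_{w'}^t,\qquad \|v^t_{ww'}\|_N^2\leq2P_N(e_w^t+e_{w'}^t).
\end{equation}
Apply Lemma \ref{lem:entropy} to the product of the empirical measure of the $X_i$ with $Q$. It gives $C_0\geq1$ such that each of the sets $\{e_w^t\}$, $\{\ell^t_{ww'}\}$ and $\{v^t_{ww'}\}$ has a $\delta$-net for $\|\cdot\|_N$ of cardinality at most $\exp(C_0(t+\log(1/\delta)))$.

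\medskip
\emph{Step 1: the tariff.} Let $\kappa=1/(8C_0)$ and $\cD=\cD_n(\kappa/2)$. Let $t_0$ and $L$ be the smallest and largest elements of $\cD$, so that $t_0\leq\kappa\log n$ and $2L>L_n$. For $t\in\cD$, let $\beta_t$ be $r_n\Lambda(t)$ rounded down to a multiple of $1/n$, and let $\beta_t=0$ for $t<t_0$. As $1/n\leq r_n\Lambda(t)\leq1$ on $\cD$, this is a tariff and $\beta_t\geq r_n\Lambda(t)/2$ on $\cD$. By \eqref{eq:dyadic},
\begin{equation}\label{eq:cost}
\sum_{t\in\cD}\frac{t+\log n}{n\beta_t}\leq\frac C{nr_n}\sum_{t\in\cD}\frac t{\Lambda(t)}\leq Cr_n .
\end{equation}
Write $h_\Pi=h_{f_\Pi}$ and let $\Pi^*$ be the distribution of $W$. By independence of $X$, $W$ and $U$, we have $0\leq m-f_{\Pi^*}\leq\P(\tau>2L\,|\,X)$. Therefore
\begin{equation}\label{eq:truth}
Ph_{\Pi^*}\leq\P(\tau>L_n)\leq Br_n,\qquad Pp_{\Pi^*}\leq r_n\E[\Lambda(\tau)]\leq Br_n .
\end{equation}

\medskip
\emph{Step 2: symmetrization.} Dropping the subscript $\Pi$ from $h$ and $p$, set
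\begin{align*}
D_\Pi&=P\Big(h-\frac{h^2}8+\frac p2\Big)-P_N(h+p)\\
&=(P-P_N)\Big(h-\frac{h^2}{16}+\frac{3p}4\Big)-(P+P_N)\Big(\frac{h^2}{16}+\frac p4\Big).
\end{align*}
By \eqref{eq:bernstein} and the definition of $\widehat\Pi$,
\[
\tfrac12Ph_{\widehat\Pi}\leq\sup_\Pi D_\Pi+P_N(h_{\Pi^*}+p_{\Pi^*})+\tfrac1n .
\]
In view of \eqref{eq:truth}, it suffices to prove that $\E\sup_\Pi D_\Pi\leq Cr_n$. By Jensen's inequality, we may replace $P$ by the empirical measure $P_N'$ of an independent sample. Exchanging the $i$-th points of the two samples leaves $P_N'+P_N$ unchanged, whence
\[
\E\sup_\Pi D_\Pi\leq2\,\E\sup_\Pi\Big[\Big\langle\eps,h-\frac{h^2}{16}+\frac{3p}4\Big\rangle-\frac{\|h\|_N^2}{16}-\frac{P_Np}4\Big].
\]
We split the supremum and apply \eqref{eq:contraction} to $\varphi(u)=u-u^2/16$ with $K=2$. The right-hand side is then at most $2(A_1+A_2)$, where
\[
A_1=\E\sup_\Pi\Big[2\langle\eps,h_\Pi\rangle-\frac{\|h_\Pi\|_N^2}{16}-\frac{P_Np_\Pi}8\Big],\qquad A_2=\E\sup_\Pi\Big[\frac34\langle\eps,p_\Pi\rangle-\frac{P_Np_\Pi}8\Big].
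\]
The bracket in $A_2$ is linear in $\Pi$, and $P_Ne_w^t\geq\|e_w^t\|_N^2$. By Lemma \ref{lem:offset}, \eqref{eq:cost} and $\beta_t\leq1$,
\[
A_2\leq\frac34\sum_{t\in\cD}\beta_t\,\E\sup_w\Big[\langle\eps,e_w^t\rangle-\frac{\|e_w^t\|_N^2}6\Big]\leq C\sum_{t\in\cD}\beta_t\frac{t+\log n}n\leq Cr_n .
\]

\medskip
\emph{Step 3: decomposition of $A_1$.} We work conditionally on the sample. Let $\delta=n^{-\kappa}$ and let $S\subset\R^N$ be the span of $\ell_m$ and of a minimal $\delta$-net of $\{\ell^{t_0}_{ww'}\}$. By the choice of $\kappa$, $\dim S\leq1+n^{1/4}$. Let $R$ be the orthogonal projection onto $S^\perp$. For every $\Pi$,
\[
2\langle\eps,(I-R)h_\Pi\rangle-\frac{\|h_\Pi\|_N^2}{16}\leq16\|(I-R)\eps\|_N^2 ,
\]
and the right-hand side has expectation $16\dim S/N\leq Cn^{-3/4}$.

Next, $R\ell_m=0$ and $\ell_{f_\Pi}=\iint\ell^{2L}_{ww'}\,d\Pi(w)d\Pi(w')$. So the rest of the bracket in $A_1$ is
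\[
2\langle\eps,Rh_\Pi\rangle-\frac{P_Np_\Pi}8=\iint\Big[2\langle\eps,R\ell^{2L}_{ww'}\rangle-\frac{P_N(p_w+p_{w'})}{16}\Big]d\Pi(w)d\Pi(w').
\]
We bound this average by the supremum over $(w,w')$. Writing $\ell^{2L}_{ww'}=\ell^{t_0}_{ww'}+\sum_{t\in\cD}v^t_{ww'}$ and using \eqref{eq:increment}, we obtain
\begin{equation}\label{eq:A1}
A_1\leq Cn^{-3/4}+2\,\E\sup_{w,w'}\langle\eps,R\ell^{t_0}_{ww'}\rangle+2\sum_{t\in\cD}\E\sup_{w,w'}\Big[\langle\eps,Rv^t_{ww'}\rangle-\frac{\beta_t}{64}\|v^t_{ww'}\|_N^2\Big].
\end{equation}

\medskip
\emph{Step 4: conclusion.} By Lemma \ref{lem:offset} and \eqref{eq:cost}, the sum in \eqref{eq:A1} is at most $Cr_n$. For the middle term, $\|R\ell^{t_0}_{ww'}\|_N\leq\delta$ by construction of $S$. Lemma \ref{lem:offset}, applied to $V=\{R\ell^{t_0}_{ww'}\}$ with $b=1/(\delta\sqrt n)\leq1$, gives
\[
\E\sup_{w,w'}\langle\eps,R\ell^{t_0}_{ww'}\rangle\leq b\delta^2+\frac{C\log n}{bn}\leq Cn^{-1/2-\kappa}\log n .
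\]
By Lemma \ref{lem:rate}, this quantity and $n^{-3/4}$ are both at most $Cr_n$.
\end{proof}

\subsection{Estimation of the indices}

Split the sample into four blocks of size $N$, and let $P^{(j)}$ be the empirical measure of the $(X_i,Y_i)$ in block $j$.
\begin{enumerate}
\item Let $\widehat Q=Q$ in case (a). Otherwise, let $\widehat Q$ be the empirical measure of the $Z_i$ in block 1. From now on, the losses $\ell_f$ and $h_f$ are computed with $\widehat Q$.
\item On block 2, compute $\widehat f_{G',\beta}$ for every program $G'$ with $|G'|\leq n^{1/4}$ and every tariff $\beta$. Add the function $0$ to this list.
\item Let $\widehat f$ minimize $P^{(3)}\ell_f$ over the list.
\item Compute
\[
\widehat\psi^{(1)}=\frac1N\sum_{i\in\text{block }4}\int\big(2T_z(Y_i)-\widehat f(X_i,z)\big)\widehat f(X_i,z)\,d\widehat Q(z).
\]
\end{enumerate}
The estimator $\widehat\psi_n$ is the average of the four values obtained by permuting the blocks cyclically. It uses no information on $G$, $q$, $\Lambda$, $B$ or the input distributions.

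\begin{thm}\label{thm:upper}
In each of the cases (a), (b) and (c), for all $G$, $\Lambda$, $B$, $Q$ and all $n\geq\max(4,|G|^4)$,
\[
\sup_{P\in\cP(G,\Lambda,B)}\E\big|\widehat\psi_n-\psi_n^*\big|\leq Cr_n ,
\]
where $C$ depends only on $q$, $t_*$, $\Lambda$ and $B$. In particular, $\E|\widehat\psi_n-\psi|\leq C(n^{-1/2}+r_n)$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $\widehat\psi_n$ and $\psi_n^*$ are bounded, we may assume that $n$ is large. There are at most $e^{C\log^2n}$ tariffs, so the list has $M\leq\exp(Cn^{1/4})$ elements. It contains the estimator of Proposition \ref{prop:regression}.

Condition on blocks 1 and 2. For $f$ in the list, \eqref{eq:bernstein} gives
\[
Pe^{-h_f/8}\leq1-\frac{Ph_f}8+\frac{Ph_f^2}{64}\leq e^{-Ph_f/16}.
\]
Hence $\exp\big(\frac N{16}(Ph_f-2P^{(3)}h_f)\big)$ has expectation at most $1$, and $\E\max_f(Ph_f-2P^{(3)}h_f)\leq16\log M/N$. As $\widehat f$ minimizes $P^{(3)}h_f$, the conditional expectation of $Ph_{\widehat f}$ is at most $2\min_fPh_f+16\log M/N$. Proposition \ref{prop:regression} holds for every measure $Q$, so it applies to $\widehat Q$ conditionally on block 1. We get
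\[
\E[Ph_{\widehat f}]\leq Cr_n+Cn^{-3/4}\leq Cr_n .
\]

Now $\widehat\psi^{(1)}=(P^{(4)}\otimes\widehat Q)\Gamma-P^{(4)}h_{\widehat f}$. Given the first three blocks, \eqref{eq:bernstein} bounds the expectation of $|P^{(4)}h_{\widehat f}|$ by
\[
Ph_{\widehat f}+\big(4Ph_{\widehat f}/N\big)^{1/2}\leq2Ph_{\widehat f}+1/N .
\]
So this term contributes at most $Cr_n$. Moreover,
\[
(P^{(4)}\otimes\widehat Q)\Gamma=\psi+\big((P^{(4)}-P)\otimes Q\big)\Gamma+\big(P\otimes(\widehat Q-Q)\big)\Gamma+\big((P^{(4)}-P)\otimes(\widehat Q-Q)\big)\Gamma .
\]
The last term vanishes in case (a). In the other cases, it is an average of $N^2$ centered uncorrelated variables of variance at most $1$, because blocks 1 and 4 are independent and $|\Gamma|\leq1$. Its $L^1$ norm is thus at most $1/N$. Finally, $P\Gamma(\cdot,\cdot,z)=\E[m(X,z)^2]$, so the average of the first three terms over the cyclic permutations is exactly $\psi_n^*$.
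\end{proof}

Let $\widehat\phi_1$ and $\widehat\phi_2$ be obtained by replacing the distribution of $Y$, and $Q$ in cases (b) and (c), by their empirical versions on the whole sample. Set $\widehat{SI}_n=(\widehat\psi_n-\widehat\phi_2)/(\widehat\phi_1-\widehat\phi_2)$, or $0$ if the denominator vanishes.

\begin{cor}\label{cor:efficient}
Assume that $J_n\to0$, that $P\in\cP(G,\Lambda,B)$ for some $G$ and $B$, and that $\phi_1>\phi_2$. Then $\widehat{SI}_n$ is regular and asymptotically efficient at $P$. In particular, $\sqrt n(\widehat{SI}_n-SI)$ converges in distribution to $\mathcal N(0,\sigma^2)$, with $\sigma^2=\E[\widetilde{SI}{}^2]$.
\end{cor}

\begin{proof}[Proof of Corollary \ref{cor:efficient}]
By Lemma \ref{lem:rate}, $r_n=o(n^{-1/2})$, so $\widehat\psi_n$ is efficient. The estimators $\widehat\phi_1$ and $\widehat\phi_2$ are V-statistics of order at most $3$ with bounded kernels. By Hoeffding's decomposition, they are asymptotically linear with influence functions $\widetilde\phi_1$ and $\widetilde\phi_2$. The result follows from the Delta method.
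\end{proof}

\section{Lower bounds in the Given-Data setting}\label{sec:lower}

In this section, $d$ is arbitrary and $k=1$. We consider either the Sobol' index in case (a), or the Cram\'er-von Mises index in any of the three cases, with $Q$ uniform on $[0,1]$ in cases (a) and (b).

\subsection{A least favorable program}

\begin{thm}\label{thm:lower}
There is a program $G_0$, with $q=3$, such that for every $\Lambda$ there are $B,c>0$ with the following properties. Let $\cP_0$ be the set of $P\in\cP(G_0,\Lambda,B)$ under which $X$ is uniform on $[0,1]^d$ and $Y$ is uniform on $[0,1]$.
\begin{enumerate}
\item For $n$ large, every estimator $\check\psi_n$ satisfies
\[
\sup_{P\in\cP_0}\P\big(|\check\psi_n-\psi|\geq cr_n\big)\geq\frac13\qquad\text{and}\qquad\sup_{P\in\cP_0}\P\big(|\check\psi_n-\psi_n^*|\geq cr_n\big)\geq\frac13 .
\]
\item If $(J_n)$ is unbounded, then for every sequence of estimators $(\check\psi_n)$ there is a fixed $P\in\cP_0$ under which $\sqrt n(\check\psi_n-\psi)$ is not bounded in probability.
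\end{enumerate}
\end{thm}

On $\cP_0$, the Sobol' index equals $12\psi-3$ and the Cram\'er-von Mises index equals $6\psi-2$. The statements on $\check\psi_n-\psi$ therefore hold for the indices as well.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: the program.} Only the first coordinate of $X$ is used, so we take $d=1$. Write $w=(\rho,\omega,\omega')$. Each successive binary digit of a number in $[0,1)$ is obtained by a doubling, a test and a subtraction. The program computes a bit $V$ and returns $(V+U_1)/2$. If $x\geq\rho$, it sets $V=\ind_{\{U_2\geq1/2\}}$. Otherwise it does the following for $t=1,2,4,\dots$
\begin{itemize}
\item Read the next $t$ digits of $\omega$ as a multiple $\pi_t\in[0,1)$ of $2^{-t}$. Read the next $t+1$ digits of $\omega'$ as a bit $s_0$ and a word $s\in\{0,1\}^t$.
\item If $x\geq\pi_t$, replace $x$ by $x-\pi_t$ and continue. If not, let $b\in\{0,1\}^t$ be the first $t$ digits of $x/\pi_t$, set $V=s_0+s\cdot b \bmod 2$ and leave the loop.
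\end{itemize}
We always take $\rho$ and $\omega$ deterministic, with $\rho=\sum_t\pi_t<1$. The loop then stops at level $t$ when $X$ lies in an interval $I_t$ of length $\pi_t$. Given $X\in I_t$, the word $b=b(X)$ is uniform on $\{0,1\}^t$ and $\tau\leq Ct$. By the doubling property,
\begin{equation}\label{eq:time}
\E[\Lambda(\tau)]\leq C+C\sum_t\pi_t\Lambda(t).
\end{equation}

\medskip
\emph{Step 2: the hypotheses.} Let $\cD=\cD_n(5)$ and $\eta\in[1/n,1]$. Levels outside $\cD$ are unused and their digits are zero. For $t\in\cD$, let
\[
M_t=\Big\lceil\frac1{r_n\Lambda(t)}\Big\rceil\leq\frac2{r_n\Lambda(t)},
\]
and let $\pi_t$ be $\eta tM_t^2/(4n)$ rounded down to a multiple of $2^{-t}$. Since $2^{-t}\leq n^{-3}$, rounding loses at most a factor $2$. By \eqref{eq:dyadic}, $\sum_{t\in\cD}tM_t^2\Lambda(t)\leq Cn$. Hence, for $n$ large,
\begin{equation}\label{eq:sizes}
M_t^2\leq n,\qquad\sum_{t\in\cD}\pi_t\Lambda(t)\leq C\eta,\qquad\sum_{t\in\cD}\frac{\pi_t}{M_t}\geq\frac{\eta}{8nr_n}\sum_{t\in\cD}\frac t{\Lambda(t)}\geq c\,\eta r_n .
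\end{equation}
In particular $\sum_t\pi_t\leq C\eta/\Lambda(\log n)\leq\eta/2$, and \eqref{eq:time} is bounded by a constant $B$ that depends only on $\Lambda$.

For each $t\in\cD$, fix $M_t$ disjoint sets of nonzero words of length $t$, each of cardinality $K_t=\lfloor(2^t-1)/M_t\rfloor\geq2^t/(2M_t)$. A \emph{key} $\mathbf s$ is the choice of a word $s_{t,j}$ in the $j$-th set, for all $t\in\cD$ and $j\leq M_t$. We consider two kinds of distributions for $\omega'$, with independent levels.
\begin{itemize}
\item \emph{Off}: at each level in $\cD$, $s=0$ and $s_0$ is a fair bit. Then $(X,Y)$ has the uniform distribution $P_0$ on the square.
\item \emph{On, with key $\mathbf s$}: at each level $t\in\cD$, $s_0=0$ and $s$ is uniform on $\{s_{t,1},\dots,s_{t,M_t}\}$. Call $P_{\mathbf s}$ the distribution of $(X,Y)$.
\end{itemize}
The density of $P_{\mathbf s}$ is $1+f_{\mathbf s}(x)$ for $y<1/2$ and $1-f_{\mathbf s}(x)$ for $y>1/2$, where
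\[
f_{\mathbf s}(x)=\sum_{t\in\cD}\frac{\ind_{I_t}(x)}{M_t}\sum_{j=1}^{M_t}(-1)^{s_{t,j}\cdot b(x)} .
\]
By orthogonality of the characters of $\{0,1\}^t$,
\begin{equation}\label{eq:orth}
\int f_{\mathbf s}=0,\qquad\int f_{\mathbf s}f_{\mathbf s'}=\sum_{t\in\cD}\frac{\pi_t}{M_t^2}\,\#\{j:s_{t,j}=s'_{t,j}\}.
\end{equation}
So $Y$ is uniform, and $P_0$ and $P_{\mathbf s}$ belong to $\cP_0$. Under $P_{\mathbf s}$, the function $m$ is $m_{\mathbf s}=\frac12-\frac14f_{\mathbf s}(x)$ for the Sobol' index and $m_{\mathbf s}=z+f_{\mathbf s}(x)\min(z,1-z)$ for the Cram\'er-von Mises index. Let $m_0$ correspond to $P_0$. Then
\[
\Delta:=\psi(P_{\mathbf s})-\psi(P_0)=\|m_{\mathbf s}-m_0\|^2_{L^2(P_X\otimes Q)}
\]
equals $\frac1{16}\int f_{\mathbf s}^2$ or $\frac1{12}\int f_{\mathbf s}^2$ respectively. By \eqref{eq:orth} and \eqref{eq:sizes}, $\Delta$ does not depend on $\mathbf s$ and $\Delta\geq c\,\eta r_n$.

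\medskip
\emph{Step 3: the hypotheses cannot be distinguished.} Let $\bar P$ be the average of $P_{\mathbf s}^{\otimes n}$ over all keys, and let $\mathbf s,\mathbf s'$ be independent uniform keys. We use \eqref{eq:orth} and the bounds $n\pi_t/M_t^2\leq t/4$, $M_t^2\leq n$ and $\log2-1/4>2/5$ to get
\begin{align*}
1+\chi^2(\bar P,P_0^{\otimes n})&=\E\Big(1+\int f_{\mathbf s}f_{\mathbf s'}\Big)^n\leq\E\exp\Big(n\int f_{\mathbf s}f_{\mathbf s'}\Big)\\
&\leq\prod_{t\in\cD}\Big(1+\frac{e^{t/4}}{K_t}\Big)^{M_t}\leq\exp\Big(2n\sum_{t\in\cD}e^{-2t/5}\Big)\leq e^{4/n}.
\end{align*}
The last inequality holds because $t\geq5\log n$. Consequently, uniformly over events $A$,
\begin{equation}\label{eq:test}
P_0^{\otimes n}(A)+\bar P(A^c)\geq1-o(1).
\end{equation}
In case (b) the $Z_i$ have the same distribution under all hypotheses, so \eqref{eq:test} is unaffected.

\medskip
\emph{Step 4: proof of item 1.} Take $\eta=1$. The first inequality follows from \eqref{eq:test} with $A=\{|\check\psi_n-\psi(P_0)|\geq\Delta/2\}$. For the second one, write
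\[
\psi_n^*(P_{\mathbf s})-\psi_n^*(P_0)=\frac1n\sum_{i=1}^n(\ell_{m_0}-\ell_{m_{\mathbf s}})(X_i,Y_i)+\frac{\iota\Delta}n\sum_{i=1}^n\big(12\min(Z_i,1-Z_i)^2-1\big),
\]
where the losses are computed with $Q$. By \eqref{eq:bernstein}, this variable has mean $\Delta$ and variance at most $C\Delta/n$ under $P_{\mathbf s}$. As $n\Delta\to\infty$, it exceeds $\Delta/2$ with probability $1-o(1)$, uniformly in $\mathbf s$. Since $\psi_n^*(P_0)$ is a statistic, we may apply \eqref{eq:test} to $A=\{|\check\psi_n-\psi_n^*(P_0)|\geq\Delta/4\}$. On $A^c$, we have $|\check\psi_n-\psi_n^*(P_{\mathbf s})|\geq\Delta/4$ outside an event of $P_{\mathbf s}$-probability $o(1)$. This proves the claim.

\medskip
\emph{Step 5: proof of item 2.} By Lemma \ref{lem:rate}, $nr_n^2$ is unbounded. Choose large integers $n_j\geq2^j$, $j\geq1$, such that $2^{-j}r_{n_j}\sqrt{n_j}\to\infty$ and $\log n_{j+1}\geq n_j$. The sets $\cD_{n_j}(5)$ are disjoint and separated by unused levels, so no binary expansion below ends with an infinite string of ones. Carry out Step 2 for all $j$ simultaneously, with $n=n_j$ and $\eta=2^{-j}$, and call $\Delta_j$ the corresponding gap. Each group of levels is either off, or on with its own key. Since $\sum_j2^{-j}=1$, all the resulting distributions lie in $\cP_0$. For each of them, $\psi-\psi(P_0)$ is the sum of the $\Delta_j$ over the groups that are on.

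Draw $P$ at random by choosing the states and keys of all groups uniformly and independently. Condition on all groups but the $j$-th. When that group is off, the density equals $1$ over its intervals, and switching it on changes the density nowhere else. The computation of Step 3 is therefore unchanged. It shows that
\[
u_j(P)=\P\big(|\check\psi_{n_j}-\psi(P)|\geq\Delta_j/2\big)
\]
has average at least $1/3$ over $P$. By Fatou's lemma, some $P$ satisfies $\limsup_ju_j(P)\geq1/3$. Since $\sqrt{n_j}\,\Delta_j\to\infty$, the result follows.
\end{proof}

\subsection{The efficiency criterion}

\begin{cor}\label{cor:iff}
For the indices of this section and for every $\Lambda$:
\begin{enumerate}
\item there is an estimator with $\sqrt n\,\sup_{\cP(G,\Lambda,B)}\E|\check\psi_n-\psi_n^*|\to0$ for all $G$ and $B$ if and only if $J_n\to0$;
\item there is an estimator with $\sqrt n\,\sup_{\cP(G,\Lambda,B)}\E|\check\psi_n-\psi|=O(1)$ for all $G$ and $B$ if and only if $(J_n)$ is bounded.
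\end{enumerate}
\end{cor}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
By Theorems \ref{thm:upper} and \ref{thm:lower}, the two properties are equivalent to $\sqrt n\,r_n\to0$ and to $\sqrt n\,r_n=O(1)$ respectively. Lemma \ref{lem:rate} concludes.
\end{proof}

\begin{rem}
The lower bounds concern the worst case, and a particular program may be much easier. In the worst case, $r_n\geq n^{-1/2}(\log n)^{-C}$ for every $\Lambda$. So, whatever the number of moments assumed, the remainder of the best estimator is smaller than $n^{-1/2}$ by at most a power of $\log n$.
\end{rem}

\section{The cost of asymptotically efficient estimators}\label{sec:discussion}

\subsection{Number of runs: comparison with the Pick-Freeze setting}

With $n$ runs, the Pick-Freeze design provides $n/2$ pairs $(Y,Y')$ of outputs that are independent given $X$. Let $\sigma_{PF}^2/n$ be the efficiency bound of \cite[Section 4]{KLNR} for estimating $SI$ from these pairs.

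\begin{prop}\label{prop:PF}
In cases (a) and (c), under the assumptions of Corollary \ref{cor:efficient}, the asymptotic variance of $\widehat{SI}_n$ satisfies $\sigma^2\leq\sigma_{PF}^2$, with strict inequality if $SI<1$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:PF}]
Let $\zeta_z=T_z(Y)-m(X,z)$, define $\zeta'_z$ likewise from $Y'$, and set $D=\int\zeta_z\zeta_z'\,dQ(z)$. Then
\[
T_z(Y)T_z(Y')=\tfrac12\big(\Gamma(X,Y,z)+\Gamma(X,Y',z)\big)+\zeta_z\zeta_z' .
\]
Inserting this identity in the formulas of \cite[Section 4]{KLNR} shows that the Pick-Freeze efficient influence function of $SI$ is
\[
\tfrac12\big(\widetilde{SI}(X,Y)+\widetilde{SI}(X,Y')\big)+\frac{D}{\phi_1-\phi_2},
\]
where $z=y$ is understood in case (c). The variable $D$ is centered given $(X,Y)$ and given $(X,Y')$. As each pair costs two runs,
\[
\sigma_{PF}^2=\sigma^2+\E\big[\E[\widetilde{SI}\,|\,X]^2\big]+\frac{2\,\E[D^2]}{(\phi_1-\phi_2)^2}.
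\]
Finally, $\E[D^2\,|\,X]$ is the squared Hilbert-Schmidt norm of the conditional covariance operator of $\zeta$ in $L^2(Q)$. This operator has expected trace $\phi_1-\psi$, which is positive when $SI<1$.
\end{proof}

If the inputs of the code are mutually independent and all recorded, any group of them may be taken as $X$, and the distribution of $\tau$ does not depend on this choice. Under \eqref{eq:J}, a single i.i.d.\ sample therefore estimates the index of every group at least as precisely, to first order, as Pick-Freeze output pairs that spend the same number of runs on that group alone.

\subsection{Computing time}

The estimator $\widehat\psi_n$ searches over a very large set of programs and is not meant to be implemented. A standard cryptographic argument shows that this cannot be avoided at our level of generality. If one-way functions exist, then so do pseudorandom functions \cite{GGM,HILL}. These are maps $F_s:\{1,\dots,2^t\}\to\{0,1\}$, indexed by $s\in\{0,1\}^t$ and computable in time polynomial in $t$, with the following property. For uniform $s$, no probabilistic polynomial-time algorithm with oracle access distinguishes $F_s$ from a uniformly random function with non-negligible advantage.

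\begin{prop}\label{prop:crypto}
Assume that one-way functions exist, and consider the Sobol' index. There is a program $G_1$ such that, for every $\Lambda$, there is $B$ with the following property. No estimator computed by a probabilistic polynomial-time Turing machine satisfies $\E|\check\psi_n-\psi|=O(n^{-\delta})$ for some $\delta>0$, uniformly over the $P\in\cP(G_1,\Lambda,B)$ under which $X$ and $Y$ are integers.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:crypto}]
Let $w$ encode $(t,s)$. The program returns a fair bit if $x=0$ or $t=0$. Otherwise it returns $F_s(|x|)+\ind_{\{x<0\}}\bmod2$, in time $O(t^a)$ for some integer $a\geq1$. Take an integer $\gamma\geq1$ with $\Lambda(t)\leq Ct^\gamma$, and let $\pi=2^{-a\gamma\lceil\log_2t\rceil}$. Let $X$ be $0$ with probability $1-\pi$, and uniform on $\{\pm1,\dots,\pm2^t\}$ otherwise. Then $\E[\Lambda(\tau)]$ is bounded uniformly in $(t,s)$. We have $\psi=(1+\pi)/4$ if $W=(t,s)$, and $\psi=1/4$ if $W=(0,0)$.

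Suppose that such an estimator exists, and let $n=t^K$ for an integer $K>a\gamma/\delta$, so that $n^{-\delta}=o(\pi)$. Given an oracle, simulate $n$ observations with the oracle in place of $F_s$, and accept if $\check\psi_n>1/4+\pi/8$. This takes time polynomial in $t$. If the oracle is $F_s$, we accept with probability tending to one as $t\to\infty$. If it is a random function, the sample is within total variation distance $n^22^{-t}$ of a sample with $W=(0,0)$, and we accept with probability tending to zero. This contradicts pseudorandomness.
\end{proof}

Under this assumption, a practical estimator with uniform guarantees must use more about the code than a moment of its running time. Our results do not cover the Sobol' index of an unbounded output, for which we expect a joint moment condition on $Y$ and $\tau$ to be needed.

\end{document}
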